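# WHAT SURVIVES CERTIFICATE COLLAPSE: THE EXACT GRADE OF A GIBBS POLICY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A graded stability certificate promises that a policy keeps a prescribed number of state moments finite. We ask how many moments a Gibbs policy really keeps, and whether a certificate can detect that number. We study switched linear systems with light-tailed additive noise, where a Gibbs policy becomes deterministic and discontinuous at large states. We introduce a *volume certificate*, a finite sum over noise-free switching words. In every dimension it gives moment bounds and geometric mixing, and the moment bounds persist under arbitrary adaptive updates near the certified critic. In the plane the certificate is complete, for every critic with simple ties and almost every choice of orientation-preserving modes. We obtain an exact formula for the number of finite moments, the stationary tail exponent, and a necessary and sufficient condition for geometric ergodicity. No Markov or hyperbolic structure is assumed, and the answer depends on neither the temperature nor the noise law. We also show that, in this class, the graded Lyapunov certificate of self-validating policy optimization can hold at grade two only if all moments are finite.

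## 1 INTRODUCTION

An online learner with unbounded states needs its current policy to generate data with enough moments and mixing. Anonymous (2027) calls the loss of these properties *certificate collapse*. That paper introduces a hierarchy of Lyapunov certificates, CPPI($\widetilde m$), in which higher grades guarantee more moments. Its algorithm uses Gibbs policies and keeps them at the top grade. This leaves open what happens between the top grade and instability: **what is the true grade of a Gibbs policy, and can a finite grade be certified?**

The standard explanation of finitely many moments is a random multiplier (Kesten, 1973). A Gibbs policy with growing energies supplies none, because far from the origin it picks the greedy action almost surely in the limit. Only the direction of the state then matters, and this direction follows a deterministic, discontinuous map of the sphere. Tests that require every noise-free trajectory to decay can be too strict. Tests that follow typical noise-free trajectories can miss the rare directions that create the tail.

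Our approach weighs the growth along each switching word against the volume of states that can follow it. This gives a sufficient condition in any dimension. The converse is harder, because switching boundaries can cut those volumes down to almost nothing. We show that in the plane, outside a null set of systems, the cutting has no effect on exponential rates.

The paper has three results.

1. **A certificate for finite grades.** The volume certificate gives a $p$th moment and geometric mixing in every dimension. Its moment bound is locally uniform along adaptive policy sequences (Theorem 1).
2. **Completeness and the exact grade.** For almost every orientation-preserving planar system, the certificate holds exactly below an explicit number $\alpha$. This number is the true grade and the stationary tail exponent. The chain is geometrically ergodic if and only if $\alpha>0$ (Theorem 2 and Corollary 1).
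3. **A limit of graded Lyapunov certificates.** In the same class, CPPI(2) forces $\alpha=\infty$, whichever Lyapunov function is used (Theorem 3). Finite positive grades nevertheless occur on a set of systems of positive measure.

## 2 Preliminaries and Problem Formulation

### 2.1 Switched Systems with Gibbs Policies

Let $\mathcal A$ be finite, $d\ge2$, and let the modes $F_a\in\mathbb R^{d\times d}$ be invertible. Consider

$$X_{t+1}=F_{A_t}X_t+W_t,\qquad A_t\sim\pi(\cdot\mid X_t),\tag{1}$$

$$\pi(a\mid x)\propto\nu(a)\exp\big(-[Q_a(x)+g(x,a)]/\tau\big),\tag{2}$$

with $\tau>0$ and all $\nu(a)>0$.

**Assumption 1 (Noise and energy).** *The $W_t$ are i.i.d. and independent of the history through $A_t$. They have all moments and a bounded, continuous, positive density. For some $k\ge1$, each $Q_a$ is continuous and positively homogeneous of degree $k$. The function $g$ is measurable, with $|g(x,a)|\le C_g(1+|x|^{k-1})$.*

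Quadratic critics have this form. So do energies made of a certificate term $\eta|F_ax|^k$ and a polynomial task term of lower degree. Assumption 1 is in force throughout.

### 2.2 The Grade of a Policy

**Definition 1 (Grade).** The grade of $\pi$ is the supremum of the $p>0$ such that $\sup_n\mathsf E_x|X_n|^p<\infty$ for every $x$. It is zero if there is no such $p$.

Write $\mathsf PL(x,a)=\mathsf EL(F_ax+W_0)$, and let $\mathsf P_\pi$ be the closed-loop kernel. At any grade $\widetilde m\ge2$, the hypotheses of Theorem 1 of Anonymous (2027) supply a measurable $L:\mathbb R^d\to[1,\infty)$ and $\lambda<1$ with

$$\mathsf P_\pi L\le\lambda L\ \text{ outside a bounded set},\qquad \lim_{|x|\to\infty}\max_a\frac{\mathsf PL^2(x,a)}{(\mathsf PL(x,a))^2}=1.\tag{3}$$

Appendix C.7 checks this implication. We use nothing else about CPPI.

## 3 Certificate Design

### 3.1 Directional Dynamics

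Let $\mathbb S$ be the unit sphere and $S_a=\{u\in\mathbb S:Q_a(u)=\min_bQ_b(u)\}$. Write the sets $S_a$ as finite unions of closed *cells* $J_i$, $i\in\mathcal I$. Cell $i$ has an action $a(i)$, a mode $F_i=F_{a(i)}$, a cone $K_i=\mathbb R_+J_i$, and a direction map $T_iu=F_iu/|F_iu|$. Let $f$ be the noise-free greedy map, with a fixed rule for ties.

A *path* is a sequence $(u_t,i_t)$ with $u_t\in J_{i_t}$ and $u_{t+1}=T_{i_t}u_t$. Put $i_{[s,t)}=(i_s,\dots,i_{t-1})$ and $F_{[s,t)}=F_{i_{t-1}}\cdots F_{i_s}$, and define $T_{[s,t)}$ likewise. A path of length $N$ has *word* $w=i_{[0,N)}$, matrix $F_w=F_{[0,N)}$, and *gain*

$$G=|F_wu_0|=\prod_{t<N}|F_{i_t}u_t|.$$

### 3.2 The Volume Certificate

A *trap* is an open set $U\subseteq\mathbb S$, possibly empty, with $T_i(\overline U\cap J_i)\subseteq U$ for all $i$. With the convention $\max\emptyset=0$, define

$$Z_N(U,p)=\sum_{w\in\mathcal I^N}\max\Big\{\frac{G^{p+d}}{|\det F_w|}:\ \text{paths with word }w\text{ and }u_0,\dots,u_{N-1}\notin U\Big\},$$

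$$Y_N(U)=\max\{G:\ \text{paths of length }N\text{ with }u_0\in\overline U\}.$$

Both sequences are submultiplicative in $N$.

**Definition 2 (Volume certificate).** For $p>0$, the policy satisfies VC($p$) if $Z_N(U,p)<1$ and $Y_N(U)<1$ for some trap $U$ and some $N$.

Inside the trap, the certificate asks for contraction. Outside it, growth is allowed if it is rare. Under the word $w$, the first noise variable is spread over a volume of order $|\det F_w|$. A state that follows $w$ from a bounded set ends in a ball of volume of order $G^d$. The ratio $G^d/|\det F_w|$ therefore bounds the probability of the word up to a constant, and $G^p$ is its contribution to the moment.

## 4 Stability and Tail Guarantees

We first show what the certificate guarantees, and then prove that it is complete in the plane. Proofs are in Appendices B and C.

### 4.1 The Volume Certificate and System Stability

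**Theorem 1 (The certificate gives moments and mixing).** *Suppose $\pi$ satisfies VC($p$).*

*(a) The chain has a unique invariant law $\mu$. There are $C<\infty$, $\rho<1$ and a function $V$ with $1+|x|^p\le V(x)\le C(1+|x|)^{p+d}$ and $\mu(V)<\infty$ such that*

$$|\mathsf P_\pi^n\phi(x)-\mu(\phi)|\le C\rho^nV(x)\qquad\text{whenever }|\phi|\le V.$$

*(b) There is $\epsilon_0>0$ with the following property. At each step, let a learner use the history to choose any policy (2) with the same $k,\nu,\tau,C_g$ and with leading terms within $\epsilon_0$ of the $Q_a$ on $\mathbb S$. Then*

$$\mathsf E_x|X_n|^p\le C+C\rho^n(1+|x|)^{p+d}.$$

Summing the bound in (a) solves the Poisson equation for every function of growth at most $|x|^p$. Part (b) places no restriction on the speed of the updates.

### 4.2 The Exact Grade in the Plane

**Assumption 2 (Planar system with simple ties).** *We have $d=2$, all $\det F_a>0$, and all $Q_a$ are $C^1$ on $\mathbb S$. Wherever the greedy action is not unique, exactly two actions are greedy, and their energies have different angular derivatives.*

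Positive determinants are automatic for sampled continuous-time modes. Under Assumption 2 there are finitely many ties. Fix a finite set $B\subset\mathbb S$ that contains them and cuts the circle into arcs shorter than a half circle. These closed arcs are the cells.

Let $\Omega$ be the compact space of infinite paths, $\sigma$ the shift, and $\mathcal E$ the set of ergodic $\sigma$-invariant laws. For $\omega\in\Omega$, the radial and angular growth rates are

$$\ell(\omega)=\log|F_{i_0}u_0|,\qquad\chi(\omega)=\log T_{i_0}'(u_0)=\log\det F_{i_0}-2\ell(\omega).$$

For an invariant law $m$, let $\ell(m)$ and $\chi(m)$ be their means, and let $h(m)$ be the entropy rate of $(i_t)$. With $\chi^+=\max(\chi,0)$ and $\inf\emptyset=\infty$, define

$$\Phi(p)=\sup_{m\in\mathcal E}\big[h(m)-\chi(m)^++p\,\ell(m)\big],\qquad \alpha=\inf_{m\in\mathcal E,\ \ell(m)>0}\frac{\chi(m)^+-h(m)}{\ell(m)}.\tag{4}$$

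The numerator is the exponential rate at which trajectories are lost from the behavior $m$. Thus $\alpha$ is the least loss of log-probability per unit of logarithmic growth.

Assumption 3 in Appendix A excludes two degeneracies. One is that switching directions return too close to switching directions. The other is that $\Phi$ vanishes on an interval.

**Proposition 1 (Genericity).** *Fix energies as in Assumption 2 and a set $B$. Assumption 3 holds for Lebesgue-almost every tuple of modes with positive determinants.*

**Theorem 2 (Completeness and exact grade).** *Suppose Assumptions 2 and 3 hold.*

*(a) For every $p>0$ and every $x$,*

$$\lim_n\frac1n\log\int_{\mathbb S}|f^n(u)|^p\,du=\Phi(p),\qquad \lim_n\frac1n\log\mathsf E_x|X_n|^p=\max\{\Phi(p),0\}.\tag{5}$$

*(b) VC($p$) holds if and only if $p<\alpha$. The grade of $\pi$ equals $\alpha$.*

**Corollary 1 (Ergodicity and tails).** *Under the same assumptions, the chain is geometrically ergodic if and only if $\alpha>0$. In that case*

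$$\lim_{r\to\infty}\frac{\log\mu(|x|>r)}{\log r}=-\alpha.$$

The grade therefore depends only on the modes and the greedy sets. Lowering the temperature, reducing the noise, or retraining the lower-order term $g$ cannot change it.

**Theorem 3 (Lyapunov grades collapse).** *Under Assumption 2, if some $L$ satisfies (3), then $\alpha=\infty$.*

For example, a generic planar policy of grade $100$ mixes geometrically and satisfies VC($99$). No Lyapunov function and dissipativity feature can certify it at CPPI grade two under the hypotheses of Anonymous (2027).

## 5 Examples

Both examples are solved exactly. Appendix D gives the calculations.

### 5.1 Collapse without Warning

Take standard Gaussian noise, uniform $\nu$, $g=0$, and

$$F_0=\operatorname{diag}(\tfrac14,\tfrac12),\quad F_1=\operatorname{diag}(1.1,\,1.21),\qquad Q_0=|x|^2,\quad Q_1=|x|^2+x_2^2-sx_1^2.$$

For every $s\le0$, the long-run average of the cost $|x|^2$ is below $14$. For every $s>0$, the grade is exactly $1$ and this cost is infinite. Yet every noise-free trajectory off the horizontal axis still converges to zero.

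A learner that moves $s$ through zero thus meets no cost barrier before the collapse. Replacing $1.21$ by $1.1^{1+a}$ produces any grade $a>0$. For fixed $s>0$, the grade remains finite and positive for almost all nearby modes.

### 5.2 A Tail Set by Chaotic Switching

Keep $F_0$, let $\lambda_\pm>1$, and take

$$F_\pm=\lambda_\pm\begin{pmatrix}1&0\\ \mp3&4\end{pmatrix},\qquad Q_0=0,\qquad Q_\pm=x_2^2\mp x_1x_2-2x_1^2.$$

The growing directions form a Cantor set, and the grade solves

$$\lambda_+^\alpha+\lambda_-^\alpha=4.$$

For $\lambda_\pm=\sqrt2$ the grade is $2$. Restricting (4) to periodic paths would give $4$, so the entropy term is needed.

## 6 Related work

Anonymous (2027) introduced graded certificates for policy improvement and proved that they suffice for moments and mixing. Our question and policy class come from that work.

For **threshold autoregressions**, Chan & Tong (1985) and Duffy et al. (2026) deduce ergodicity from stability of the noise-free system. Boucher & Cline (2007) treat models that cycle through regions at large states. Cline & Pu (2004) obtain sharp conditions when the noise grows with the state, which makes the limiting direction process uniformly ergodic. Our limiting direction process is deterministic and may have uncountably many ergodic laws. We know of no earlier necessary and sufficient condition, or exact moment threshold, covering almost all systems of the form in Assumption 2.

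For continuous **homogeneous maps**, Simpson (2016) studies stability through the rates $\ell(m)$ and shows that an unstable origin can attract almost every point. The determinant weight in our certificate is related to the dual Lyapunov densities of Rantzer (2001), which certify almost-everywhere convergence. **Power-law tails** are classical for random multipliers (Kesten, 1973). They also occur with additive noise in planar diffusions that have an unstable ray (Herzog & Mattingly, 2015).

From **ergodic theory** we take the interpretation of $\chi^+-h$ as an escape rate (Kantz & Grassberger, 1985; Young, 1990). Keller (2014) identifies a tail exponent as a zero of a pressure function for chaotically driven maps. Our proofs use Misiurewicz's argument for the variational principle (Walters, 1982), Hofbauer's (1979) idea that boundary itineraries carry no entropy, and universal Markov mixtures (Ryabko, 1984). Rotating all matrices by a common angle is a device of Herman (1983). Lemma 5 is a nonuniform analogue of generic periodicity for piecewise contractions (Nogueira et al., 2014).

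## 7 Conclusion

For almost every orientation-preserving planar system, the grade of a Gibbs policy is given by (4), and a finite certificate verifies every moment below it. Graded Lyapunov certificates of grade at least two recognize only infinite grade.

The converse is not proved for $d\ge3$ or for orientation-reversing modes. We do not decide the moment of order exactly $\alpha$, or recurrence when $\alpha=0$. We give no bound on the certificate length $N$, and the guarantee for adaptive updates is local in the critic.

## A TECHNICAL ASSUMPTIONS

Constants $c,C>0$ may change between lines. We write $\mathbb B(z,r)$ for a Euclidean ball. Distances to $B$ are measured along the circle.

### A.1 The Genericity Condition

Enumerate as $P_1,P_2,\dots$ the stationary finite-order Markov laws on $\mathcal I^{\mathbb N}$ with positive rational transition probabilities. Put $\kappa=\sum_j2^{-j}P_j$. This law has three properties.

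- By stationarity, $\kappa(v)\ge\kappa(w)$ whenever $v$ is a block of consecutive symbols of $w$.
- Since the uniform law is among the $P_j$, $\kappa(v)\ge c|\mathcal I|^{-|v|}$.
- If $m\in\mathcal E$ and $h(m)=0$, then $\kappa(i_{[0,n)})=e^{-o(n)}$ almost surely.

For the last property, Birkhoff's theorem shows that $-\frac1n\log P_j(i_{[0,n)})$ converges to a cross entropy. By choosing $j$, this can be made arbitrarily close to $H_m(i_r\mid i_{[0,r)})$ for any $r$. These conditional entropies tend to $h(m)$.

**Assumption 3 (Genericity).**

*(i) There is $c>0$ such that every path with $u_0\in B$ satisfies*

$$\operatorname{dist}(u_t,B)\ge c\,t^{-3}\kappa(i_{[0,t)})\qquad(t\ge1).\tag{6}$$

*(ii) The function $\Phi$ does not vanish identically on any interval $(0,p_0)$.*

By (i), a path meets $B$ at most once. Hence $m(u_0\in B)=0$ for every invariant $m$. Also, paths starting in $B$ produce at most $2|B|$ words of each length.

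### A.2 Standard Results

Besides the Birkhoff and Poincaré theorems, we use the following.

**Drift** (Meyn & Tweedie, 2009, Chapter 15). Suppose an irreducible aperiodic chain satisfies $\mathsf PV\le\lambda V+b$, where $\lambda<1$ and $V\ge1$ is finite with small sublevel sets. Then it has a unique invariant law $\mu$, with $\mu(V)<\infty$, and the mixing bound of Theorem 1(a) holds.

**Shannon–McMillan–Breiman.** For a stationary ergodic process on a finite alphabet, with law $m$ and entropy rate $h$, we have $-\frac1n\log m[i_{[0,n)}]\to h$ almost surely.

**Entropy** (Walters, 1982, Chapter 8). The entropy rate of an invariant law is the average of the entropy rates of its ergodic components. For any law $\zeta$ on $\Omega$, put $m_N=\frac1N\sum_{t<N}\sigma^t_*\zeta$. Then, for $r<N$,

$$\tfrac1NH_\zeta(i_{[0,N)})\le\tfrac1rH_{m_N}(i_{[0,r)})+\tfrac{2r}N\log|\mathcal I|.\tag{7}$$

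## B Proofs of the Certificate Results

### B.1 Policy Estimates

Put $\psi_i(x)=\pi(a(i)\mid x)\,\mathbf 1\{x\in\operatorname{int}K_i\}$.

**Lemma 1.** *(a) For each $\delta>0$, we have $\pi(a\mid x)\le Ce^{-c|x|}$ whenever $\operatorname{dist}(x/|x|,S_a)\ge\delta$. For small $\epsilon_0$, this holds uniformly over the policies in Theorem 1(b).*

*(b) Under Assumption 2, $\psi_i(x)\to1$ uniformly over $x\in K_i$ as $\operatorname{dist}(x,\partial K_i)\to\infty$. In particular, for each $\gamma<1$ there is $z_i$ with $\psi_i\ge\gamma$ on $K_i+\mathbb B(z_i,1)$.*

*Proof.* For any actions $a,b$,

$$\pi(a\mid x)\le C\exp\big(-[Q_a(x)-Q_b(x)-2C_g(1+|x|^{k-1})]/\tau\big).$$

In (a), take $b$ greedy. Compactness gives $Q_a(x)-Q_b(x)\ge c|x|^k$, and this survives a small uniform perturbation on $\mathbb S$.

In (b), simple ties give $Q_a(x)-Q_{a(i)}(x)\ge c|x|^{k-1}\operatorname{dist}(x,\partial K_i)$ on $K_i$ for $a\ne a(i)$. This proves the limit. Since $K_i$ is a convex cone, any $z_i$ deep enough inside it has the last property. □

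### B.2 Regular Runs

Given $\delta\in(0,1)$, call step $t$ *regular* if $X_t\ne0$,

$$\operatorname{dist}(X_t/|X_t|,S_{A_t})\le\delta,\qquad\text{and}\qquad|W_t|\le\tfrac\delta2|F_{A_t}X_t|.$$

Let $\mathcal R_n$ be the event that steps $0,\dots,n-1$ are regular.

**Lemma 2.** *Suppose $\max\{Z_N(U,p),Y_N(U)^p\}<e^{N\beta}$ for some $\beta\in\mathbb R$. For small $\delta$ and all $n,x$,*

$$\int_{\mathbb S}|f^n(u)|^pdu\le Ce^{\beta n},\tag{8}$$

$$\mathsf E_x[|X_n|^p;\mathcal R_n]\le C(1+|x|)^{p+d}e^{\beta n},\qquad \mathsf E_x[(1+|X_1|)^{p+d};\mathcal R_1^c]\le C,\tag{9}$$

$$\mathsf E_x|X_n|^p\le C(1+|x|)^{p+d}e^{\beta n}+C\sum_{s<n}e^{\beta s}.\tag{10}$$

*Bounds (9) and (10) hold uniformly over the adaptive rules in Theorem 1(b).*

*Proof.* A *$\delta$-path* is a sequence in $\mathbb S\times\mathcal I$ with $\operatorname{dist}(u_t,J_{i_t})\le\delta$ and $|u_{t+1}-T_{i_t}u_t|\le\delta$. Its gain over $n$ steps is defined as $(1+\delta)^n\prod_{t<n}|F_{i_t}u_t|$. Define $Z_n^\delta$ and $Y_n^\delta$ using these objects.

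As $\delta\to0$, limits of $\delta$-paths are paths. The constraints $u_t\notin U$ and $u_0\in\overline U$ are closed. By compactness, we can therefore fix $\beta'<\beta$ and $\delta$ so that $Z_N^\delta,(Y_N^\delta)^p\le e^{N\beta'}$, and so that $\delta$-paths from $\overline U$ stay in $U$. Submultiplicativity gives

$$Z_n^\delta,\ (Y_n^\delta)^p\le Ce^{\beta'n}\qquad(n\ge1).$$

On $\mathcal R_n$, choose at each step the first cell of action $A_t$ within distance $\delta$ of $X_t/|X_t|$. This produces a $\delta$-path whose gains bound the growth of $|X_t|$. Let $s$ be the first time before $n$ at which its direction is in $U$, with $s=n$ if there is none. Then $|X_n|^p\le Ce^{\beta'(n-s)}|X_s|^p$. The case $s=0$ contributes at most $C|x|^pe^{\beta'n}$.

For $s\ge1$, fix the word $w$ of the first $s$ steps. Let $G_w$ be the largest gain of a $\delta$-path with this word that avoids $U$. Let $X^w_s$ be the state obtained by applying $w$ in open loop with the same noises. On the event considered, $X_s=X_s^w$ and $|X_s^w|\le|x|G_w$.

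Conditioning on $W_1,\dots,W_{s-1}$ shows that $X_s^w$ has density at most $C/|\det F_w|$. Hence

$$\mathsf E\big[|X_s^w|^p;\ |X_s^w|\le|x|G_w\big]\le C|x|^{p+d}G_w^{p+d}/|\det F_w|.$$

Summing over $w$ and $s$ gives $C(n+1)(1+|x|)^{p+d}e^{\beta'n}$. This proves the first bound in (9), and it does not use how the actions were chosen.

For (8), split the noise-free orbits in the same way. The Jacobian of $T_w$ is $|\det F_w|/|F_wu|^d$. So the integral of $|F_wu|^p$, over the directions that follow $w$ outside $U$, is at most $|\mathbb S|\,G_w^{p+d}/|\det F_w|$. Sum as before.

For the second bound in (9), a step is irregular in one of three ways. If $x=0$, then $X_1=W_0$. If the noise condition fails, then $|X_1|\le(1+2/\delta)|W_0|$. The action condition fails with probability at most $Ce^{-c|x|}$, independently of $W_0$. Each case has bounded contribution.

Finally, decompose according to the last irregular step and apply (9) conditionally on the past. This gives (10). □

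### B.3 Proof of Theorem 1

*Proof.* Under VC($p$), Lemma 2 applies with some $\beta<0$, and (10) proves (b). For (a), choose $\lambda\in(e^\beta,1)$ and put

$$V_0(x)=\sum_{n\ge0}\lambda^{-n}\mathsf E_x[|X_n|^p;\mathcal R_n].$$

By (9), $|x|^p\le V_0(x)\le C(1+|x|)^{p+d}$ and $\mathsf E_x[V_0(X_1);\mathcal R_1^c]\le C$. The Markov property gives

$$\mathsf E_x[V_0(X_1);\mathcal R_1]=\lambda\big(V_0(x)-|x|^p\big).$$

Thus $V=1+V_0$ satisfies $\mathsf P_\pi V\le\lambda V+b$. The positive continuous noise density makes the chain irreducible and aperiodic, and makes bounded sets small. The drift theorem applies. □

## C Proofs of the Planar Results

Sections C.1–C.5 use Assumptions 2 and 3(i). We write $\ell_t=\sum_{s<t}\ell\circ\sigma^s$ and $\chi_t=\sum_{s<t}\chi\circ\sigma^s$. When $m\in\mathcal E$ is fixed, we abbreviate $\bar\ell=\ell(m)$, $\bar\chi=\chi(m)$ and $h=h(m)$.

### C.1 Typical Words Are Followed by Wide Arcs

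**Lemma 3 (Distortion).** *There is $c_*>0$ with the following property. Let $\omega\in\Omega$, $n\le\infty$, and let $\Gamma\ni u_0$ be an arc with $|\Gamma|\sum_{t<n}e^{\chi_t}\le c_*$. For all $u\in\Gamma$ and all finite $t\le n$,*

$$T_{[0,t)}'(u)\le2e^{\chi_t},\qquad|F_{[0,t)}u|\ge\tfrac12e^{\ell_t}.$$

*Proof.* Let $\Lambda\ge1$ be a Lipschitz constant for all the functions $\log T_i'$ and $\log|F_i\,\cdot|$ on $\mathbb S$. Suppose the first bound holds at all times before $t$. Then the logarithms of both quantities at $u$ differ from their values at $u_0$ by at most $2\Lambda|\Gamma|\sum_{s<t}e^{\chi_s}$. Induction works with $c_*=\log2/(2\Lambda)$. □

Let $I_n(\omega)=\bigcap_{t<n}T_{[0,t)}^{-1}J_{i_t}$ be the set of directions that can follow the first $n$ symbols of $\omega$.

**Lemma 4 (Wide arcs).** *Let $m\in\mathcal E$ and $\epsilon>0$. There are sets $\Omega_n$ with $m(\Omega_n)\to1$ on which the following hold.*

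*(a) $m[i_{[0,n)}]\le e^{-n(h-\epsilon)}$.*

*(b) $I_n$ contains an arc $\Gamma\ni u_0$ of length $r_n=e^{-n(\bar\chi^++3\epsilon)}$. For $u\in\Gamma$ and $t\le n$,*

$$|F_{[0,t)}u|\ge\tfrac12e^{t\bar\ell-\epsilon n},\qquad|T_{[0,t)}\Gamma|\le2e^{-2\epsilon n}.\tag{11}$$

*Proof.* Part (a) is the Shannon–McMillan–Breiman theorem. By Birkhoff's theorem, with probability tending to one,

$$|\ell_t-t\bar\ell|\le\epsilon n\quad\text{and}\quad|\chi_t-t\bar\chi|\le\epsilon n\qquad\text{for all }t\le n.$$

For large $n$, Lemma 3 then gives (11) for every arc through $u_0$ of length at most $r_n$. The set $I_n$ is an arc, being an intersection of arcs through $u_0$ that are shorter than a half circle. It therefore suffices to show that, with probability tending to one, some image $T_{[0,t)}I_n$ with $t<n$ has length at least $e^{-\epsilon n}$. This forces $|I_n|>r_n$.

The left endpoint of $I_n$ is mapped to the left endpoint of the current cell at some time before $n$. The same holds on the right. Call these times $s\le t$, in increasing order. If $s=t$, the image at that time is a whole cell and we are done.

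If $s<t$, one endpoint of $T_{[0,t)}I_n$ lies in $B$. The other is reached from $B$ by a path with word $i_{[s,t)}$. By (6),

$$|T_{[0,t)}I_n|\ge cn^{-3}\kappa(i_{[s,t)}).\tag{12}$$

*Case $h=0$.* The right side is at least $cn^{-3}\kappa(i_{[0,n)})=e^{-o(n)}$ almost surely.

*Case $h>0$.* Let $\mathcal B_j$ be the set of words of length $j$ of paths starting in $B$, so that $|\mathcal B_j|\le2|B|$. We have $i_{[s,n)}\in\mathcal B_{n-s}$. Extend the symbol process to negative times. Shannon–McMillan–Breiman for the reversed process gives $m[i_{[-j,0)}]\le e^{-jh/2}$ for all large $j$, almost surely.

The words of $\mathcal B_j$ that obey this bound have total mass at most $2|B|e^{-jh/2}$. By Borel–Cantelli, $i_{[-j,0)}\in\mathcal B_j$ for only finitely many $j$. By stationarity, $n-s\le\sqrt n$ with probability tending to one. The right side of (12) is then at least $cn^{-3}|\mathcal I|^{-\sqrt n}$. □

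Any subset of $\Omega_n$ of mass at least $1/3$ carries at least $\frac13e^{n(h-\epsilon)}$ words. Choose one arc for each word $w$. These arcs overlap in finitely many points, and $f^n=F_w$ on each of them apart from finitely many points. Integrating (11) and letting $\epsilon\to0$ gives

$$\liminf_n\frac1n\log\int_{\mathbb S}|f^n(u)|^pdu\ge h(m)-\chi(m)^++p\,\ell(m)\qquad(p\ge0).\tag{13}$$

At $p=0$ this yields

$$h(m)\le\chi(m)^+.\tag{14}$$

### C.2 Angular Contraction Forces Periodicity

Call $m\in\mathcal E$ a *sink* if $\chi(m)<0$.

**Lemma 5.** *Every sink is the uniform law on a periodic path that avoids $B$.*

*Proof.* By (14), $h=0$. Take an $m$-typical path. Since $\sum_te^{\chi_t}<\infty$, Lemma 3 gives a closed arc $\Gamma$ centered at $u_0$ whose images $\Gamma_t=T_{[0,t)}\Gamma$ shrink exponentially.

Call $t$ a *cut* if $\Gamma_t$ contains an endpoint of $J_{i_t}$. At all other times $\Gamma_t\subset\operatorname{int}J_{i_t}$. If $s<t$ are consecutive cuts, the endpoint in $\Gamma_s$ starts a path with word $i_{[s,t)}$ that lands in $\Gamma_t$. Then (6) gives

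$$|\Gamma_t|\ge ct^{-3}\kappa(i_{[0,t)})=e^{-o(t)}.$$

So there are finitely many cuts. Since no $u_t$ lies in $B$, shrinking $\Gamma$ removes all of them.

By Poincaré recurrence, $u_n\to u_0$ along a subsequence. For a large such $n$, the map $T_{[0,n)}$ is a contraction of $\Gamma$ into itself. Every point of $\Gamma$ then follows the word $i_{[0,n)}$ periodically, and its path converges to the path of the fixed point. Birkhoff's theorem identifies $m$ with the law of that periodic path. □

For a sink, place an open arc of radius $re^{\chi_t-t\bar\chi}$ around each point $u_t$ of its cycle. For small $r$, each closed arc lies in the interior of a cell and is mapped into the next open arc. Their union is a trap whose paths converge uniformly to the cycle. Distinct sinks have disjoint such traps, so there are at most countably many sinks.

Let $U^j$ be the union of these traps for the first $j$ sinks, or for all sinks if there are fewer. Each sink has $h=\bar\chi^+=0$, and hence $p\bar\ell\le\Phi(p)$. For each fixed $j$ it follows that

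$$\limsup_N\frac1N\log Y_N(U^j)^p\le\Phi(p).\tag{15}$$

### C.3 The Certificate Attains the Rate $\Phi$

**Lemma 6.** *If $p>0$ and $\beta>\Phi(p)$, then $\max\{Z_N(U,p),Y_N(U)^p\}<e^{N\beta}$ for some trap $U$ and some $N$.*

*Proof.* It suffices to find $j$ and $N$ with $Z_N(U^j,p)<e^{N\beta}$. By submultiplicativity and (15), a large multiple of $N$ then works.

Suppose instead that $Z_N(U^N,p)\ge e^{N\beta}$ for all $N$. Each term of this sum equals $e^{p\ell_N-\chi_N}$ on a maximizing path. Extend these paths to infinite ones, and let $\zeta_N$ weight them in proportion to their terms. Then

$$H_{\zeta_N}(i_{[0,N)})+\int(p\ell_N-\chi_N)\,d\zeta_N=\log Z_N(U^N,p)\ge N\beta.$$

Let $m$ be a weak limit point of $\frac1N\sum_{t<N}\sigma^t_*\zeta_N$. It is invariant. The functions $\ell,\chi$ are continuous, and symbol cylinders are both open and closed. Letting $N\to\infty$ and then $r\to\infty$ in (7) therefore gives

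$$h(m)-\chi(m)+p\,\ell(m)\ge\beta.$$

Each set $\{u_0\in U^j\}$ is open and has zero mass under the approximating laws once $N\ge j$. Hence it is $m$-null, and almost every ergodic component of $m$ has $\chi\ge0$. Averaging over the components bounds the left side by $\Phi(p)$, a contradiction. □

### C.4 The Noisy Chain Realizes Every Growing Behavior

**Lemma 7.** *Let $m\in\mathcal E$ and $0<\ell'<\bar\ell$. For every initial law,*

$$\liminf_n\frac1n\log\Pr\big(|X_n|\ge e^{n\ell'}\big)\ge h-\bar\chi^+.$$

*Proof.* After one step, the state has a density $\varrho$ that is bounded below on bounded sets. Since $\ell'$ is arbitrary, we may restart time there.

*Sinks.* Suppose $\bar\chi<0$, so that $h-\bar\chi^+=0$. Choose $\ell''\in(\ell',\bar\ell)$. Take the arcs around the cycle small, and then take $\delta$ small. A regular run that starts at $x$, with direction in one of these arcs, follows them cyclically and satisfies $|X_t|\ge c|x|e^{t\ell''}$.

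By Lemma 1(a) and Markov's inequality, a step from $y$ is irregular with probability at most $C/|y|$. For large $|x|$, a union bound shows that all steps are regular with probability at least $1/2$. This proves the claim for sinks.

From now on suppose $\bar\chi\ge0$.

*Step 1: backward products are summable.* In the orthonormal frames $(u_t,u_t^\perp)$, the modes along a path are upper triangular. Their diagonal entries are $e^{\ell}$ and $e^{\ell+\chi}$, and their off-diagonal entries are bounded. Multiplying the inverses gives, almost surely,

$$\|F_{[0,j)}^{-1}\|\le Ce^{-\ell_j}\sum_{s\le j}e^{\chi_s-\chi_j}\le e^{-j\bar\ell+o(j)}.$$

Thus $\Xi(\omega)=\sum_{j\ge1}\|F_{[0,j)}^{-1}\|$ is finite almost surely.

*Step 2: a backward representation.* Fix a word $w=i_{[0,n)}$ and an arc $\Gamma$ from Lemma 4. Let $H=\{ru:1\le r\le2,\ u\in\Gamma\}$, which has area at least $|\Gamma|$. For $y\in H$, put $y_t=F_{[0,t)}y$, so that $y_t\in K_{i_t}$ for $t<n$. Define a backward chain by

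$$e_n=0,\qquad e_t=F_{i_t}^{-1}(e_{t+1}-\widetilde W_t),$$

where the $\widetilde W_t$ are independent copies of the noise.

Let $E_w$ be the event that $X_n\in F_wH$, and that $X_t\in\operatorname{int}K_{i_t}$ and $A_t=a(i_t)$ for all $t<n$. In its path density, substitute $x_n=F_wy$ and $x_t=y_t+e_t$. The Jacobian $\det F_w$ cancels the Jacobians of the backward steps. We obtain

$$\Pr(E_w)=\int_H\mathsf E\Big[\varrho(y+e_0)\prod_{t<n}\psi_{i_t}(y_t+e_t)\Big]dy.\tag{16}$$

We will show that this expectation decays at an arbitrarily small exponential rate.

*Step 3: forced steps.* Choose $z_i$ from Lemma 1(b) with $\gamma=1/2$, and put $R_0=1+\max_i|z_i|$. To *force* step $t$ means to restrict to $e_t\in\mathbb B(z_{i_t},1)$. This ensures $|e_t|\le R_0$ and $\psi_{i_t}(y_t+e_t)\ge1/2$.

Given $|e_{t+1}|\le R$, positivity of the noise density shows that a forced step contributes a factor of at least $c(R)\in(0,1)$ to (16). This factor includes both the probability and the weight $\psi_{i_t}$.

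*Step 4: choice of constants.* Fix a small $\eta>0$ and put $\epsilon=\eta\bar\ell/2$. Choose the following in order.

- Choose $M\ge1$ with $m(\Xi>M)\le\eta$, and put $R_1=4M(R_0+\mathsf E|W_0|)$.
- Choose $N\ge2$ with $c(R_1)/4\ge e^{-\eta N}$.
- Choose $D$ so that $\psi_i\ge2^{-1/N}$ at points of $K_i$ at distance at least $D$ from $\partial K_i$. Require also that, for any word, a backward chain started at norm at most $R_0$ keeps norm at most $D$ for $N$ steps with probability at least $3/4$.
- Choose $\delta\in(0,1)$ with $m(\min_{t<N}\operatorname{dist}(u_t,B)\le2\delta)\le\eta$. This is possible because $m(u_0\in B)=0$.

Divide $[0,n)$ into blocks $[s,s+N)$ and a remainder. Call a block *good* if $s\ge\eta n$, $\Xi(\sigma^{s+1}\omega)\le M$, and $\operatorname{dist}(u_t,B)>2\delta$ throughout the block.

By Markov's inequality, on a set of mass at least $1/2$, at most $4\eta n/N$ blocks fail one of the last two conditions. On that set, at most $5\eta n+2N$ times lie outside good blocks. Its intersection $\Omega_n'$ with $\Omega_n$ has mass at least $1/3$ for large $n$.

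*Step 5: the estimate.* Take $\omega\in\Omega_n'$, with its arc $\Gamma$, and $y\in H$. On a good block, (11) gives $|y_t|\ge\frac12e^{\eta\bar\ell n/2}$. For large $n$, it also keeps the direction of $y_t$ at least $\delta$ away from $B$. Hence $\operatorname{dist}(y_t,\partial K_{i_t})\ge2D$ for large $n$.

Run the chain backward, forcing every step outside the good blocks. Suppose we enter a good block with $|e_{s+N}|\le R_0$, and let the chain run freely down to time $s+1$. Then

$$e_{s+1}=F_{[s+1,s+N)}^{-1}e_{s+N}-\sum_{j=1}^{N-1}F_{[s+1,s+1+j)}^{-1}\widetilde W_{s+j},$$

so $\mathsf E|e_{s+1}|\le R_1/4$. With probability at least $1/2$, we have both $|e_{s+1}|\le R_1$ and $|e_t|\le D$ at all free steps. The product of their weights $\psi_{i_t}$ is then at least $1/2$. Now force step $s$. The block contributes at least $c(R_1)/4\ge e^{-\eta N}$, and it is left with $|e_s|\le R_0$.

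At time zero, $|y+e_0|\le2+R_0$, so $\varrho(y+e_0)$ is bounded below. Consequently,

$$\Pr(E_w)\ge c\,r_n\,e^{-\eta n}c(R_0)^{5\eta n+2N}.$$

The set $\Omega_n'$ carries at least $\frac13e^{n(h-\epsilon)}$ words. Their events $E_w$ are disjoint, and on each of them $|X_n|\ge\frac12e^{n(\bar\ell-\epsilon)}$. For small $\eta$, the lower limit in the lemma is therefore at least

$$h-\bar\chi-4\epsilon-\eta-5\eta|\log c(R_0)|.$$

Since $R_0$ does not depend on $\eta$, letting $\eta\to0$ completes the proof. □

### C.5 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Lemmas 6 and 2 give both upper bounds in (5). Inequality (13) gives the noise-free lower bound.

For $n\ge1$, the densities of $X_n$ are uniformly bounded, so $\mathsf E_x|X_n|^p\ge c>0$. Suppose $m$ has a positive value in the supremum defining $\Phi(p)$. Then $\ell(m)>0$ by (14), and Lemma 7 bounds the moment growth rate below by that value. This proves (a), without Assumption 3(ii).

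Lemma 6 and (8) now show that VC($p$) holds exactly when $\Phi(p)<0$. The function $\Phi$ is convex and Lipschitz. Since $C^{-n}\le|f^n(u)|\le C^n$, part (a) gives $|\Phi(p)|\le p\log C$, so $\Phi(0)=0$.

By (4) and (14), $\Phi(p)>0$ exactly when $p>\alpha$. If $\Phi$ vanished at some $p\in(0,\alpha)$, it would have an interior maximum on $[0,\alpha)$. By convexity it would vanish on that whole interval, contrary to Assumption 3(ii). Hence $\Phi<0$ exactly on $(0,\alpha)$. Theorem 1 and (5) identify the grade as $\alpha$. □

*Proof of Corollary 1.* Start the chain from any invariant law $\mu$ and apply Lemma 7. Optimizing over $\ell'$ and $m$ gives

$$\liminf_{r\to\infty}\frac{\log\mu(|x|>r)}{\log r}\ge-\alpha.\tag{17}$$

If $\alpha>0$, Theorem 1 gives geometric ergodicity and all moments below $\alpha$. Markov's inequality then gives the matching upper bound.

Conversely, suppose $\|\mathsf P_\pi^n(0,\cdot)-\mu\|_{\rm TV}\le C\rho^n$ with $\rho<1$. Put $\Lambda=\max(1,\max_a\|F_a\|)$. Since $\mathsf E_0|X_n|\le Cn\Lambda^n$,

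$$\mu\big(|x|>(2\Lambda)^n\big)\le C\rho^n+Cn2^{-n}.$$

The tail thus decays at least like a power, and (17) forces $\alpha>0$. □

### C.6 Proof of Proposition 1

*Proof.* Replace every $F_a$ by $R_\theta F_a$, where $R_\theta$ is rotation by $\theta\in[0,2\pi)$. Fix $b,b'\in B$ and any word $v$ of length $t$. The lifted angles of the successive images of $b$ obey

$$\vartheta_{s+1}=\theta+\widetilde T_{v_s}(\vartheta_s).$$

The lifts $\widetilde T_i$ are increasing because the determinants are positive. Hence $\partial_\theta\vartheta_t\ge1$, and $\vartheta_t$ increases by $2\pi t$ over the range of $\theta$. The set of $\theta$ for which the last image is within $r$ of $b'$ therefore has measure at most $2rt$.

Take $r=ct^{-3}\kappa(v)$, and sum over $b$, $b'$, $v$ and $t$. The total is at most $2c|B|^2\sum_tt^{-2}$. Letting $c\to0$ shows that, for almost every $\theta$, some $c>0$ makes the bound in (6) hold for all words. This is a Borel condition on the modes. Rotation preserves Lebesgue measure on them, so Fubini's theorem gives Assumption 3(i) almost everywhere.

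On this set, the first limit in (5) makes $\Phi$ a Borel function of the modes. Multiplying all modes by $e^s$ leaves the paths unchanged and replaces $\Phi(p)$ by $\Phi(p)+sp$. Assumption 3(ii) can then fail only when $s=-\Phi'(0+)$. Each ray of mode tuples thus contains at most one failure, and polar coordinates finish the proof. □

### C.7 Proof of Theorem 3

We first check the implication stated in Section 2.2. Since the modes are invertible, $\mathsf P_\pi^n(x,K)\to0$ as $|x|\to\infty$, for each $n$ and each bounded $K$. By dominated convergence, every petite set is bounded.

Assumption 2 of Anonymous (2027) makes the sublevel sets of $L$ petite, so $L(x)\to\infty$. At order two it also states that $\mathsf PL^2\le(1+\varepsilon)(\mathsf PL)^2$ wherever $L$ is large enough. This gives the limit in (3). Theorem 1 of that paper gives geometric drift outside a petite set, which is the other half of (3).

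*Proof of Theorem 3.* Suppose $\alpha<\infty$. Then some path has $|y_t|\to\infty$, where $y_t=F_{[0,t)}u_0\in K_{i_t}$. Choose $\gamma<1$ with $\lambda<\gamma^2$, and take $z_i$ from Lemma 1(b). Put $O_t=y_t+\mathbb B(z_{i_t},1)$ and $a_t=a(i_t)$.

For $x\in O_t$, we have $\pi(a_t\mid x)\ge\gamma$. Also, $F_{i_t}x+W_0$ belongs to $O_{t+1}$ with probability at least some $c>0$ that is independent of $x$ and $t$. For large $t$, the limit in (3) and Chebyshev's inequality give

$$\Pr\big(L(F_{i_t}x+W_0)>\gamma^{-1}\mathsf PL(x,a_t)\big)<c.$$

So there is $x'\in O_{t+1}$ with

$$L(x')\le\gamma^{-1}\mathsf PL(x,a_t)\le\gamma^{-2}\mathsf P_\pi L(x)\le\lambda\gamma^{-2}L(x).$$

Iterating produces values of $L$ that tend to zero, contradicting $L\ge1$. □

## D Calculations for the Examples

In both examples, let $z=x_2/x_1$ and let $B$ be the set of ties. Mode $F_0$ doubles $z$. The two vertical directions are sinks with $\ell=-\log2$.

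### D.1 Collapse without Warning

For $s\le0$, we have $\pi(1\mid x)\le1/2$. Therefore

$$\mathsf E|X_{t+1}|^2\le\tfrac12\big(\tfrac14+1.21^2\big)\mathsf E|X_t|^2+2=0.85705\,\mathsf E|X_t|^2+2,$$

and the average cost is at most $2/0.14295<14$.

For $s>0$, mode $1$ is greedy on $|z|\le\sqrt s$, and it multiplies $z$ by $1.1$. Paths from $B$ satisfy $|z|\ge1.1\sqrt s$ at all later times, so (6) holds. Every path off the horizontal axis converges to a vertical direction. The only other ergodic laws sit on the horizontal directions, where $h=0$ and $\ell=\chi=\log1.1$. Hence

$$\Phi(p)=\max\{-p\log2,\ (p-1)\log1.1\}.$$

Assumption 3(ii) holds and $\alpha=1$. With second diagonal entry $1.1^{1+a}$, the horizontal directions have $\chi=a\log1.1$, so $\alpha=a$.

The compactness argument in Lemma 2 shows that VC($1/2$) persists under small changes of the modes. Also, $F_1$ keeps an eigenvector with eigenvalue above one in the interior of its greedy cone. By Proposition 1 and Theorem 2, almost all nearby systems have $1/2<\alpha<\infty$.

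### D.2 Chaotic Switching

Mode $+$ is greedy for $0\le z\le2$, mode $-$ for $-2\le z\le0$, and mode $0$ for $|z|\ge2$. All ties are simple. Modes $\pm$ act by $z\mapsto4z\mp3$. Paths from $B$ satisfy $|z|\ge3$ at all later times, so (6) holds.

A path either converges to a vertical direction or stays in $[-1,1]$. The branches on $[-1,-\frac12]$ and $[\frac12,1]$ both map onto $[-1,1]$. For each sign of $x_1$, the paths that stay therefore form a full shift on two symbols.

On these paths $|x|$ is comparable to $|x_1|$, which is multiplied by $\lambda_\pm$ at each step. A law with symbol frequencies $q_\pm$ thus has $\ell=\sum_\pm q_\pm\log\lambda_\pm$. Since $\det F_\pm=4\lambda_\pm^2$, it has $\chi=\log4$. Its entropy is at most $-\sum_\pm q_\pm\log q_\pm$, with equality for independent symbols. Maximizing over $q_\pm$ gives

$$\Phi(p)=\max\Big\{-p\log2,\ \log\frac{\lambda_+^p+\lambda_-^p}{4}\Big\}.$$

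Assumption 3(ii) holds, and the positive zero of $\Phi$ solves $\lambda_+^\alpha+\lambda_-^\alpha=4$.
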